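# An entropy threshold for the neural response

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a hierarchy of max operations preserves the information in an image. For stationary ergodic images in any dimension, the neural response obeys an all-or-nothing law. If every layer pools over exponentially fewer positions than there are typical patches, almost all of the entropy survives. If a single layer pools over exponentially more, almost none does. A weak mixing condition, which cannot be dropped, makes the law uniform in the depth. We also show that log* V + O(1) layers are necessary and sufficient for images of V pixels, and that binary pooling neurons thresholded at their medians attain Shannon's bound.

## 1 Introduction

The aim of this paper is to find out how much of an image survives repeated max pooling. A pooling unit records that a feature is present and forgets where it was. Whether a hierarchy of such units can remain selective is a form of the binding problem [10, 15]. Smale, Rosasco, Bouvrie, Caponnetto and Poggio [17] made the question mathematical by defining the neural response. They proved that it determines a string up to reversal and checkerboard patterns, given one layer per character and all strings as templates. For general architectures they asked for the loss of Shannon entropy in terms of the layers and templates ([17, Section 5]; see also [16]).

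The answer depends on one number. Let $v_m$ be the patch at layer $m$ and $H_m$ the set of translations over which it is pooled. Define the *pooling rate*

$$\alpha=\max_m\frac{\log|H_m|}{|v_m|},$$

and let $h$ be the entropy per pixel. Theorem 3.1 shows that, for large patches, the response keeps almost everything when $\alpha<h$ and almost nothing when $\alpha>h$. Thus a feature can be made invariant over about as many positions as its receptive field has typical patterns, and no more. We then determine the number of layers and of binary output neurons that are needed. The latter result shows that max pooling can realize efficient coding in the sense of Barlow [2].

Earlier work on the model studies invariance and generalizations [3, 18], and [4] studies the inversion of one pooling layer. The closest results concern the recovery of a string or array from its unordered patches, which amounts to a single global pooling step. Thresholds for exact recovery of random labels are studied in [12, 11, 6], and the exponential growth rate of the number of distinguishable strings follows from [5, 7]. A hierarchy raises two further difficulties. Patches are identified only up to the losses of lower layers, and these losses can amplify one another. Also, a local pooling layer reports from every position of a sliding window, so counting the possible sets of patches does not bound its information.

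Three ideas below are borrowed. The recurrence and packing arguments adapt those of Ornstein and Weiss [13, 14]. Conditioning on a half-space follows Kontoyiannis [9]. The output neurons of Section 6.2 are random group tests [1].

Section 2 fixes the setting and Section 3 states the threshold. Its two halves are proved in Sections 4 and 5. Section 6 counts layers and neurons, and the Appendix shows why a mixing condition is needed.

## 2 Derived Kernel and Neural Response

### 2.1 Preliminaries

Fix a dimension $d\ge1$ and an alphabet $A$ of $q\ge2$ grey levels. Logarithms have base 2, and $S$ denotes Shannon entropy. Writing a pixel *raw* costs $w=\lceil\log q\rceil$ bits. Let $Q_\ell=\{0,\dots,\ell-1\}^d$. The patch of $f$ at position $p$ is $f_p(x)=f(p+x)$, $x\in Q_\ell$, where the side $\ell$ will be clear from the context.

An *architecture* is a sequence $\ell_1<\dots<\ell_n$ with $n\ge2$. Put

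$$v_m=Q_{\ell_m},\qquad s_m=\ell_m^d,\qquad V=s_n.$$

The translations of $v_m$ into $v_{m+1}$ are indexed by $H_m=Q_{k_m}$, where $k_m=\ell_{m+1}-\ell_m+1$. The template sets $T_m\subset A^{v_m}$ are nonempty. They are *complete* if $T_m=A^{v_m}$ for all $m<n$.

### 2.2 The Derived Kernel

**Definition 2.1** ([17]). Let $\widehat K_1$ be a non-negative, normalized, positive semidefinite kernel on $A^{v_1}$. For $f,g\in A^{v_{m+1}}$ and $t\in T_m$, set

$$N_{m+1}(f)(t)=\max_{p\in H_m}\widehat K_m(f_p,t),\qquad \widehat K_{m+1}(f,g)=\langle\widehat N_{m+1}(f),\widehat N_{m+1}(g)\rangle_{L^2(T_m)},$$

where $\widehat N=N/\|N\|_{L^2(T_m)}$ and $T_m$ carries the uniform probability measure. If $N=0$, a case excluded in [17], we put $\widehat N\equiv1$.

Each $\widehat K_m$ is an inner product of unit vectors. Hence $\widehat K_m(f,g)=1$ is an equivalence relation, and $\widehat K_m(f,\cdot)$ depends only on the *class* $[f]_m$. For $m\ge2$, the class and $\widehat N_m(f)$ determine each other. Let $\Gamma_m(f)$ be the set of classes of the patches of $f$ of side $\ell_m$.

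**Lemma 2.1.** *Let $f\in A^{v_{m+1}}$.*

1. *$\Gamma_m(f)$ determines $[f]_{m+1}$.*
2. *$[f]_{m+1}$ determines a set $\Lambda$ of classes such that, if some patch of $f$ is a template,*
$$\{[f_p]_m: f_p\in T_m\}\subset\Lambda\subset\Gamma_m(f).\tag{1}$$
3. *With complete templates, $[f]_{m+1}$ determines $\Gamma_j(f)$ for all $j\le m$.*

*Proof.* The first claim follows from the definition. For the second, take the classes of the templates at which $\widehat N_{m+1}(f)$ is largest. If some patch is a template, these are the templates with $N_{m+1}(f)(t)=1$, that is, those with $[t]_m\in\Gamma_m(f)$. Iterating gives the third claim. □

### 2.3 Probability on Images and Templates

A *source* is a stationary random field $X:\mathbb Z^d\to A$. The input is $f=X|_{v_n}$, with law $\rho$. The entropy rate is

$$h=\lim_\ell\ell^{-d}S(X|_{Q_\ell})=\inf_\ell\ell^{-d}S(X|_{Q_\ell}).$$

We use two standard facts [8, Chapter 15]. First, $h$ is the conditional entropy of one pixel given all its predecessors, in any lexicographic order. Second, $h$ is the average of the entropy rates of the ergodic components.

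Put $\Delta(\ell)=\ell^{-d}S(X|_{Q_\ell})-h$ and

$$\sigma(\ell,L)=\sup_{\varphi:A^{Q_\ell}\to[0,1]}\mathbb E\Big|\operatorname*{avg}_{p+Q_\ell\subset Q_L}\varphi(X_p)-\mathbb E\varphi(X_0)\Big|.$$

For an ergodic source, $\sigma(\ell,L)\to0$ as $L\to\infty$.

**Definition 2.2** (Regular source). An ergodic source is *regular* if $\Delta(\ell)=O(1/\log\ell)$ and, for each $c>0$, $\sup_{L\ge\ell^{1+c}}\sigma(\ell,L)=O(1/\log\ell)$.

Exponential mixing suffices. Suppose that the joint law of $X|_{Q_\ell}$ and the pixels at distance more than $r$ from $Q_\ell$ is within total variation $C\ell^de^{-cr}$ of the product law. A variance bound gives the condition on $\sigma$. The chain rule, applied to cubes separated by gaps of width $\sqrt\ell$, gives $\Delta(\ell)=O(\ell^{-1/2})$.

**Lemma 2.2.** *For an ergodic source there is a function $u(\ell)\to0$, with $u(\ell)=O(1/\log\ell)$ in the regular case, such that the following hold. Here $s=\ell^d$, and $E$ is a finite, possibly empty, set of pixels lying beyond one face of $Q_\ell$.*

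1. *Some prefix code on $A^{Q_\ell}$ has lengths $\lambda_\ell$ with $\mathbb E(\lambda_\ell(X_0)-hs)_++1\le u(\ell)s$.*
2. *The information $\iota=-\log\mathbb P(X_0\mid X|_E)$ satisfies $\mathbb E|\iota-hs|\le2u(\ell)s$.*
3. *If $\eta>0$ and $X|_E$ determines a set $F$ of at most $2^{(h-2\eta)s}$ patches, then $\mathbb P(X_0\in F)\le2^{-\eta s}+2u(\ell)/\eta$.*

*Proof.* For $r\le\sqrt\ell$, encode a patch of side $r$ by a flag and the shorter of its Shannon codeword and its raw form. The mean length is at most $S(X|_{Q_r})+2$, and the maximum is at most $wr^d+1$. Encode $Q_\ell$ by naming the best of the $r^d$ grids of side $r$, coding its full cubes, and writing the border raw. The best grid does at least as well as the average one, so the first claim holds with

$$u(\ell)=\min_{r\le\sqrt\ell}\big[\Delta(r)+2r^{-d}+(w+1)\sigma(r,\ell)+Cr/\ell\big],\qquad C=C(d,q).$$

This tends to zero. In the regular case, $r=\lfloor\sqrt\ell\rfloor$ gives the stated rate.

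Kraft's inequality gives $\mathbb E(\iota-\lambda_\ell)_+\le\mathbb E\,2^{\iota-\lambda_\ell}\le1$, so $\mathbb E(\iota-hs)_+\le u(\ell)s$. The chain rule, in a lexicographic order in which $E$ precedes $Q_\ell$, gives $\mathbb E\iota\ge hs$. The second claim follows. For the third, split according to whether $\iota\ge(h-\eta)s$. □

In [17] the templates are drawn from the source. Given $\delta>0$, we call them *sampled* if $T_m$ is the set of values of at least $2^{(h+\delta)s_m}$ independent copies of $X|_{v_m}$, independent of the input. Entropies are then computed for fixed templates and averaged. Let $\tau_m$ be the probability, for fixed $T_m$, that $X|_{v_m}\notin T_m$. Separating the patches of probability below $2^{-(h+\delta/2)s_m}$ gives

$$\mathbb E\tau_m\le4u(\ell_m)/\delta+\exp(-2^{\delta s_m/2}).\tag{2}$$

## 3 Entropy of the Neural Response

From now on $o(\cdot)$ refers to $\ell_1\to\infty$. It is uniform over the architectures, kernels and templates allowed by the hypotheses. In particular, the image may be arbitrarily large compared with the first patch. Note that $S(\rho)=hV+o(V)$.

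**Theorem 3.1.** *Fix an ergodic source with $h>0$, and constants $\delta>0$ and $B\ge1$.*

*(a) Let $\alpha\le h-\delta$, and let every class of $\widehat K_1$ have at most $B$ elements. Suppose that the templates are complete, or that they are sampled and $\ell_{m+1}\ge\ell_m^2$ for all $m$. If the source is regular, or if $n$ is bounded, then*

$$S(\widehat N_n(f))=S(\rho)-o(V).$$

*(b) Let $\alpha\ge h+\delta$. Then, for any initial kernel, any templates and any number of layers,*

$$S(\widehat N_n(f))=o(V).$$

Below the threshold, the response and $o(1)$ extra bits per pixel, on average, determine the image exactly. Above it, one layer that pools too widely destroys almost all the information, even if its window is tiny compared with the image.

A non-ergodic source is a mixture of textures, and the hierarchy sorts them by entropy.

**Corollary 3.1.** *Let $h_\omega$ be the entropy rates of the ergodic components of any source. Take complete templates, bounded $n$ and $B$, and $\alpha\to\alpha_0$, where $\mathbb P(h_\omega=\alpha_0)=0$. Then*

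$$S(\widehat N_n(f))/V\longrightarrow\mathbb E\big[h_\omega\mathbf 1\{h_\omega>\alpha_0\}\big].$$

*Proof.* Since $h=\mathbb Eh_\omega$, the mutual information of $f$ and $\omega$ is $o(V)$. We may therefore condition on $\omega$ and apply the theorem with bounded convergence. Components with $h_\omega=0$ contribute nothing. □

**Remarks**

- The constant $B$ allows an initial kernel that is invariant under the rotations and reflections of the cube. For strings one may take as $\widehat K_1$ the kernel of [17, Theorem 4.1], which has $B=2$. The hierarchy then starts from single characters.
- Take $\ell_{m+1}=\lfloor2^{(h-\delta)s_m/d}\rfloor$. Then (a) needs only $O(V^{(h+\delta)/(h-\delta)})$ sampled templates in all. This architecture requires $\Omega(V/\log V)$ templates, since each coordinate of $N_n$ takes at most $q^{s_{n-1}}$ values.
- The proof of (b) applies to any network whose output depends only on maxima of functions of $\ell_m$-patches over translates of $H_m$.
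- Section 5 of [17] binarizes the normalized response at its mean or median. Part (b) covers that code. We do not prove (a) for that exact binarization. The proof does give (a) for the bits $\mathbf 1\{N_n(f)(t)=1\}$, and Theorem 6.2 treats median thresholds for neurons that pool over several templates. The positive results assume noiseless responses.

## 4 Analysis Below the Threshold

We construct a short description of an image given its class. Naming the class of each patch in a tiling could cost $\alpha$ bits per pixel at every layer. Instead we reveal the image one small corner at a time, so that the known part of a patch nearly identifies its class.

Since some layers will be skipped, we isolate what is needed. A *chain* consists of sides $\ell_1<\dots<\ell_J$, partitions $[\cdot]_j$ of $A^{Q_{\ell_j}}$, and sets $T_j$ for $j<J$, which satisfy Lemma 2.1(2). We keep the notation $s_j$ and $\tau_j$.

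**Proposition 4.1.** *Fix $c>0$ and $0<a<h$. Suppose that a chain satisfies*

$$\ell_{j+1}\ge\ell_j^{1+c},\qquad(4\ell_{j+1})^d\le2^{as_j},\qquad\sum_j\tau_j=o(1),\tag{3}$$

*and that its first classes have size $2^{o(s_1)}$. If the source is regular, or is ergodic and $J$ is bounded, then $f=X|_{Q_{\ell_J}}$ satisfies $S(f\mid[f]_J)=o(s_J)$.*

*Proof.* Put $\eta=(h-a)/5$ and fix $\theta\in(0,1)$ with $w\theta^d\le\eta$. Let $b_j=\lfloor\theta\ell_j\rfloor$, and call $C_j=\{\ell_j-b_j,\dots,\ell_j-1\}^d$ the *corner*.

For $R=Q_{\ell_j}$ and for $R=C_j$ we construct a decoder which, given $[g]_j$, reads a self-delimiting string of $\kappa_{j,R}(g)$ bits and returns $g|_R$. At level 1 the string is the index of $g$ in its class, and has length $o(s_1)$.

Suppose level $j$ has been constructed. Write $\ell,s,b,C$ for its parameters, and $L=\ell_{j+1}$. A patch $g$ is *cheap* if $\kappa_{j,Q_\ell}(g)\le\eta s$. Each class contains at most $2^{\eta s}$ cheap patches. The patch is *usable* if it is cheap, belongs to $T_j$, and has $\kappa_{j,C}(g)\le wb^d$. Define

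$$\varphi_j(g)=\begin{cases}\kappa_{j,C}(g)/b^d&\text{if $g$ is usable,}\\ w&\text{otherwise,}\end{cases}$$

and put $e_j=\mathbb E\varphi_j(X_0)$ and $\nu_j=\mathbb P(X_0\text{ is not cheap})$. For large $\ell_1$ we have $\nu_1=0$, and $e_1=o(1)$.

*Step 1). Ambiguity is rare.* Two classes are *linked* if they contain cheap patches that agree outside $C$. A position $p$ of an image $f$ is *ambiguous* if $f_p$ is cheap and its class is linked to that of some $f_{p'}$ with $|p'-p|_\infty\ge\ell$. Let $\pi_j$ be the probability that this holds for $X$ at $p=0$ with some $|p'|_\infty<2L$.

Each such patch $X_{p'}$ lies beyond one of the $2d$ faces of $Q_\ell$. Fix a face and condition on the patches beyond it, of which there are at most $2^{as}$. To obtain a cheap patch whose class is linked to one of theirs, we choose one of their classes, a cheap member of it, new values on the corner, and a cheap member of the resulting class. There are at most $2^{(a+3\eta)s}=2^{(h-2\eta)s}$ outcomes. By Lemma 2.2(3),

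$$\pi_j\le2d\big(2^{-\eta s}+2u(\ell)/\eta\big).\tag{4}$$

This bound does not depend on the losses at lower levels.

*Step 2). The next decoder.* Let $f\in A^{Q_L}$, and let $R$ be $Q_L$ or $C_{j+1}$. Write raw the pixels of $R$ within distance $\ell$ of its boundary, and name an offset $z\in Q_b$. Then visit, in lexicographic order, the positions $p\equiv z\pmod b$ with $p+Q_\ell\subset R$. At each one, describe $f$ on $p+C$. These corners cover the rest of $R$.

When $p$ is reached, $f_p$ is already known outside its corner. Indeed, each such pixel lies in $p'+C$ for a grid point $p'\ne p$ with $p'\le p$ coordinatewise. Either $p'$ was visited earlier or the pixel was written raw.

A flag tells whether $f_p$ is usable and $p$ is unambiguous in $f$. If not, write the corner raw. If so, consider the classes in $\Lambda$ that contain a cheap patch agreeing with $f_p$ outside $C$. The decoder can list them. By (1), the list includes $[f_p]_j$ and consists of classes of patches of $f$. All of them are linked to $[f_p]_j$, so they come from positions at distance less than $\ell$ from $p$. Thus $\lceil d\log2\ell\rceil$ bits identify $[f_p]_j$, and a further $\kappa_{j,C}(f_p)$ bits give the corner.

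Choose the best offset and compare it with the average over offsets. The side of $R$ is at least $\theta\ell^{1+c}/2$, so the border, offset, flags and indices cost $O(1/\log\ell)$ per pixel. Therefore

$$\frac{\kappa_{j+1,R}(f)}{|R|}\le\operatorname*{avg}_{p+Q_\ell\subset R}\big[\varphi_j(f_p)+w\mathbf 1\{p\text{ ambiguous}\}\big]+\frac{C_0}{\log\ell},\tag{5}$$

with $C_0$ independent of $j$.

*Step 3). Losses do not build up.* Put $\gamma_j=w\pi_j+C_0/\log\ell_j$. The right side of (5) has mean at most $e_j+\gamma_j$. Hence

$$e_{j+1}\le e_j+\gamma_j+w(\nu_{j+1}+\tau_{j+1}),\qquad\nu_{j+1}\le(e_j+\gamma_j)/\eta.\tag{6}$$

If $J$ is bounded, (4) and (6) show that all these quantities are $o(1)$.

For unbounded $J$ we need a better bound on $\nu_{j+1}$. If $e_j\le\eta/2$, subtract $e_j$ from both sides of (5) and apply Markov's inequality to the positive part. This gives

$$\nu_{j+1}\le\frac2\eta\big(w\sigma(\ell_j,\ell_{j+1})+\gamma_j\big).$$

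For a regular source, this bound and $\gamma_j$ are both $O(1/\log\ell_j)$. By (3), $\sum_j1/\log\ell_j=O(1/\log\ell_1)$. Induction with the first inequality in (6) now gives

$$e_j\le e_1+w\sum_i\tau_i+O(1/\log\ell_1),$$

which does stay below $\eta/2$. In both cases,

$$\max_{j<J}e_j+\sum_{j<J}(\nu_j+\pi_j+\gamma_j)=o(1).\tag{7}$$

Conditional entropy is at most the mean length of a self-delimiting description. So $S(f\mid[f]_J)\le(e_{J-1}+\gamma_{J-1})s_J=o(s_J)$. □

*Proof of Theorem 3.1(a).* Put $a_0=h-\delta/2$ and $a=h-\delta/4$. Since $\ell_{m+1}\le k_m\ell_m$, for large $\ell_1$ we have

$$d\log(4\ell_{m+1})\le a_0s_m.\tag{8}$$

If $\ell_{m+1}\ge\ell_m^2$ for all $m$, the proposition applies to the architecture itself. For sampled templates, (2) and Markov's inequality give $\sum_m\tau_m=o(1)$ with probability $1-o(1)$. This suffices because the loss never exceeds $wV$.

Now take complete templates and an arbitrary architecture. We select layers from the top, beginning with $m=n$. While $\ell_m>\ell_1^2$, pass to the least $j$ with $d\log(4\ell_m)\le as_j$. By (8), $j<m$. If $j>1$, minimality gives

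$$d\log(4\ell_j)\le a_0s_{j-1}<\frac{a_0}{a}\,d\log(4\ell_m),$$

so $\ell_m\ge\ell_j^{a/a_0}$. If $j=1$, then $\ell_m>\ell_j^2$. By Lemma 2.1(3), the selected layers form a chain satisfying (3).

The selection stops at a layer $m$ with $\ell_m\le\ell_1^2$. A class at this layer determines a list of at most $Bs_m$ possible patches of side $\ell_1$, and at most $2^ds_m/s_1$ such patches cover $v_m$. The logarithm of the class size is therefore at most $2^d(s_m/s_1)\log(Bs_1^2)=o(s_m)$. This finishes the proof if $m=n$. Otherwise Proposition 4.1 applies. □

## 5 Analysis Above the Threshold

A sliding maximum depends only on the extreme occurrences of each patch. We show that these occurrences locally use a small dictionary. If they covered much of the image, we could compress the source below its entropy.

*Proof of Theorem 3.1(b).* We may assume $\delta\le h$. Take a layer whose parameters $\ell,s,k$ satisfy $k^d\ge2^{(h+\delta)s}$. Put $\eta=\delta/(8d)$ and $L=\ell_n\ge k$. Let $P=Q_{L-\ell+1}$ be the set of positions of patches. The response is a function of the sets

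$$U(z)=\{f_p:p\in z+Q_k\},\qquad z+Q_k\subset P.$$

*Step 1). Essential positions.* A grid of side $k$ cuts $P$ into at most $(2L/k)^d$ *blocks*. Each $\epsilon\in\{\pm1\}^d$ defines a partial order, in which $p\le p'$ means $\epsilon_ip_i\le\epsilon_ip'_i$ for all $i$. Call $p$ *essential* if, for some $\epsilon$, it is maximal among the positions in its block that carry the patch $f_p$.

If a window $z+Q_k$ meets a block, the intersection reaches an end of the block in every coordinate. It is therefore upward closed in the block for one of the orders. Hence every member of $U(z)$ occurs at an essential position in that window.

Let $I$ be the set of essential positions and $Z=\bigcup_{p\in I}(p+Q_\ell)$. Then $I\subset Z$, and the response is a function of $(I,f|_Z)$. If $\mathbb E|Z|\le\zeta V$ with $\zeta\le1/2$, subadditivity and concavity bound the entropy of this pair by

$$V\big(-\zeta\log\zeta-(1-\zeta)\log(1-\zeta)+w\zeta\big).$$

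It remains to prove that $\mathbb E|Z|=o(V)$.

*Step 2). Light positions.* Let $b=\lfloor\sqrt\ell\rfloor$. The *tiles* are the cubes of a fixed grid of side $b$ that lie in $Q_L$. The *excess* of a tile is $(\lambda_b-hb^d)_+$, evaluated on $f$ in that tile. By Lemma 2.2, the total excess $\Xi$ has mean $o(V)$.

A position $p$ is *heavy* if the tiles inside $p+Q_\ell$ have total excess above $\eta s$, and *light* otherwise. A patch at a light position is described by the offset of the grid, the codewords of its tiles, and a raw border. All such patches therefore belong to a deterministic set $\mathcal L$ with $|\mathcal L|\le2^{(h+2\eta)s}$.

*Step 3). Small dictionaries.* Cut $P$ by another grid into *cells* of side $r=\lceil2^{(h+\delta/2)s/d}\rceil$. Then $r/k\le2^{1-4\eta s}$. The *dictionary* of a cell is the set of patches at its light essential positions. All the dictionaries together can be written in $|\mathcal L|(2L/r)^d=o(V)$ bits.

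Fix a patch, a block and $\epsilon$. The maximal occurrences are pairwise incomparable, so they meet at most one cell on each diagonal line of cells in direction $\epsilon$. The block meets at most $3k/r$ cells along each axis, and hence at most $d(3k/r)^{d-1}$ such lines. The sizes of the dictionaries therefore sum to at most

$$|\mathcal L|\,(2L/k)^d\,2^d\,d\,(3k/r)^{d-1}=O\big(2^{(h-2\eta)s}\,V/r^d\big).$$

Call a cell *crowded* if its dictionary has more than $2^{(h-\eta)s}$ members. There are $O(2^{-\eta s}V/r^d)$ crowded cells. The patches positioned in them cover $o(V)$ pixels.

*Step 4). Compression.* Choose a maximal set $D_1$ of heavy positions whose cubes $p+Q_\ell$ are disjoint. Choose $D_2$ in the same way among the light essential positions in uncrowded cells. By maximality,

$$|Z|\le3^ds(|D_1|+|D_2|)+o(V).$$

Since $\eta s|D_1|\le\Xi$, we have $\mathbb E\,s|D_1|=o(V)$.

To bound $D_2$, encode $f$ as follows.

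- Write the dictionaries.
- Write $D_2$. A grid cube of side $\ell$ contains at most one of its points, so $(2L/\ell)^d\lceil\log(s+1)\rceil=o(V)$ bits suffice.
- For each $p\in D_2$, write the index of $f_p$ in its dictionary.
- Write the codeword of every tile that is not contained in one of these patches, and write raw the pixels that lie in no tile.

The tiles inside a patch cover at least $(\ell-2b)^d=(1-o(1))s$ pixels. The length of this prefix code is therefore at most

$$|D_2|\big((h-\eta)s+1\big)+h\big(V-|D_2|(\ell-2b)^d\big)+\Xi+o(V)=hV-\eta s|D_2|+\Xi+o(V).$$

Its mean is at least $S(\rho)\ge hV$. Thus $\mathbb E\,s|D_2|=o(V)$, and so $\mathbb E|Z|=o(V)$. □

## 6 Numbers of Layers and Neurons

### 6.1 Layers

Let $\log^*x$ be the number of times the logarithm must be applied to $x$ to reach a value at most 1. The next result needs no stationarity.

**Theorem 6.1.** *Let $\rho$ be any probability measure on $A^{Q_L}$, and let $16\le\ell_1<L$. Suppose the classes of $\widehat K_1$ have at most $B$ elements. There is an architecture, independent of $\rho$, with complete templates and $n\le\log^*L+1$, such that*

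$$S(\rho)-S(\widehat N_n(f))\le C(d,B)\,V/\sqrt{\ell_1}.$$

*Conversely, every architecture, with any initial kernel and templates, satisfies*

$$n\ge\log^*S(\widehat N_n(f))-\log^*(q^{s_1})+2.$$

So for a fixed large first patch, $\log^*V+O(1)$ layers lose only a small amount per pixel. Retaining any fixed positive entropy per pixel already requires $\log^*V-O(1)$ layers.

*Proof.* Take $\ell_{m+1}=\min\{L,\ell_m\lceil2^{\sqrt{\ell_m}}\rceil\}$. Before truncation, $y_m=\sqrt{\ell_m}/4$ satisfies $y_1\ge1$ and $y_{m+1}\ge2^{y_m}$. This gives the bound on $n$.

Let $2^{\beta_ms_m}$ be the size of the largest class at layer $m$. Cover $v_{m+1}$ by $\lceil\ell_{m+1}/\ell_m\rceil^d$ patches. Given the class at layer $m+1$, each patch belongs to one of at most $|H_m|$ known classes. Hence

$$\beta_{m+1}\le\beta_m+\frac{\log|H_m|}{s_m}=\beta_m+O(\ell_m^{-1/2})$$

when $\ell_m$ divides $\ell_{m+1}$. The last step costs at most an extra factor $2^d$. Summing proves the first claim.

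For the converse, let $G_m$ be the number of classes at layer $m$. Then $G_1\le q^{s_1}$, and $G_{m+1}\le2^{G_m}$ by Lemma 2.1(1). Finally, $S(\widehat N_n(f))\le\log G_n\le G_{n-1}$. □

### 6.2 Binary Neurons

A code made of $M$ binary neurons has entropy at most $\min\{M,S(\rho)\}$. This bound can be approached if each output neuron pools over several templates.

Fix $\mu\in(0,1/2)$. Each neuron $i=1,\dots,M$ selects each class of $T_{n-1}$ independently, with probability $1-2^{-(1+\mu)/V}$. Let $R_i(f)$ be the maximum of $N_n(f)(t)$ over the templates in its selected classes, or zero if there are none. Let $W_i(f)$ indicate that $R_i(f)$ is at least its median under $\rho$. The wiring does not depend on the source.

**Theorem 6.2.** *Assume the hypotheses of Theorem 3.1(a), with complete templates, $B=1$ and $\ell_{m+1}\ge\ell_m^2$. Then, uniformly in $M$ and on average over the wiring,*

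$$S(W_1,\dots,W_M)\ge(1-2\mu)\min\{M,S(\rho)\}-o(V).$$

*Proof.* We use the notation of Proposition 4.1, with the architecture itself as the chain. Write $\Gamma=\Gamma_{n-1}$.

*Step 1). Almost all patches have different classes.* Fix an axis $i$. Let $O_j$ be the event that $[X_p]_j=[X_0]_j$ for some $p$ with $p_i>0$ and $|p|_\infty<\ell_j$. If $O_{j+1}$ occurs, Lemma 2.1(3) gives $[X_0]_j=[X_{p'}]_j$ for some $p'$ with $p'_i>0$ and $|p'|_\infty<2\ell_{j+1}$. A class with a cheap member is linked to itself, so

$$\mathbb P(O_{j+1})\le\mathbb P(O_j)+\nu_j+\pi_j.$$

On $O_1$ we have $X(x+p)=X(x)$ for all $x\in v_1$. Put $r=\lfloor\sqrt{\ell_1}\rfloor$, and take the least positive multiple of $p$ whose norm is at least $r$. It carries the central cube of side $r$ to a disjoint cube with the same values, at distance less than $\ell_1$. Since $(2\ell_1)^d=2^{o(r^d)}$, Lemma 2.2(3), applied to each face of the central cube, gives $\mathbb P(O_1)=o(1)$. By (7), $\mathbb P(O_{n-1})=o(1)$.

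Suppose a position is cheap and unambiguous, and the translate of $O_{n-1}$ to it fails for every axis. Then no lexicographically later position has the same class. Hence $\mathbb E|\Gamma(f)|=(1-o(1))V$, while always $|\Gamma(f)|\le V$.

*Step 2). Large overlaps are unlikely.* Work at level $n-1$. By Step 1, (7), Lemma 2.2 and Markov's inequality, there is $\xi=o(1)$ and a set $\mathcal G$ of images with $\rho(\mathcal G)\ge1-\xi$ on which:

- $\rho(f)\le2^{-(h-\xi)V}$ and $|\Gamma(f)|\ge(1-\xi)V$;
- at most $\xi V$ positions are unusable or ambiguous;
- $\sum_p\big[\varphi_{n-1}(f_p)+b^{-d}(\lambda_b(f|_{p+C})-hb^d)_+\big]\le\xi V$.

Let $f,g\in\mathcal G$ with $|\Gamma(f)\cap\Gamma(g)|=xV$. Call a position of $g$ *copied* if it is usable and its class occurs at a usable, unambiguous position of $f$. At least $(x-2\xi)V$ positions are copied.

Given $f$, describe $g$ corner by corner as in Proposition 4.1, with a flag for copied positions. At a copied position, list the classes of the usable, unambiguous positions of $f$ that contain a cheap patch agreeing with $g_p$ outside $C$. Any two of these are linked, so there are at most $(2\ell_{n-1})^d$ of them. Name the correct one and use its corner decoder. At other positions use the code $\lambda_b$. For the best offset, the total length is at most $h(1-x)V+o(V)$. Counting descriptions gives

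$$\rho\{g\in\mathcal G:|\Gamma(f)\cap\Gamma(g)|=xV\}\le2^{-hxV+o(V)}.\tag{9}$$

*Step 3). Collisions.* By discarding neurons we may assume $M\le hV$. Let $Y_i(f)=\mathbf 1\{R_i(f)=1\}$, which indicates that neuron $i$ selects a class in $\Gamma(f)$. A neuron misses a given set of $yV$ classes with probability $2^{-(1+\mu)y}$. For $f,g$ as above,

$$\mathbb P\big(Y_i(f)=Y_i(g)\big)=1-2^{-\mu}+2^{1-(1+\mu)(2-x)}+o(1)\le2^{x-1+2\mu+o(1)}.$$

Draw $f$ and $g$ independently from $\rho(\cdot\mid\mathcal G)$. By (9) and the independence of the neurons, the probability that $Y(f)=Y(g)$ is at most

$$(V+1)\max_{0\le x\le1}2^{-hxV-(1-x-2\mu)M+o(V)}\le2^{-(1-2\mu)M+o(V)}.$$

Entropy is at least minus the logarithm of the collision probability, and $S(Y)\ge\rho(\mathcal G)\,S(Y\mid f\in\mathcal G)$. Jensen's inequality gives $\mathbb ES(Y)\ge(1-2\mu)M-o(V)$.

*Step 4). Medians.* Let $\zeta_i=\rho(Y_i=0\mid\mathcal G)$, a function of the wiring. Its mean is $2^{-1-\mu}+o(1)$. By (9), the overlap $x$ of two independent images tends to zero in probability. Therefore $\mathbb E\zeta_i^2=2^{-2-2\mu}+o(1)$, and the variance of $\zeta_i$ is $o(1)$.

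With probability $1-o(1)$ we thus have $\rho(R_i=1)>1/2$. In that case the median is 1 and $W_i=Y_i$. The remaining neurons number $o(M)$ on average, and each accounts for at most one bit of $S(Y)$. □

**Remark 6.1.** The code $Y$ retains approximate invariance. For fixed images, $Y_i(f)\ne Y_i(g)$ has probability at most $2|\Gamma(f)\triangle\Gamma(g)|/V$. Translating a scene by $z$ therefore changes an expected fraction $O(|z|/\ell_n)$ of the bits.

## A Appendix: Ergodicity Alone Is Not Enough

Without regularity, a small loss can grow from layer to layer until it affects the whole image.

**Proposition A.1.** *There is an ergodic binary source with $d=1$ and $h\ge7/8$ that has the following property. For every $\ell_1\ge4$, some architecture with $\alpha\le3/4$ has $S(\widehat N_n(f))\le V/20$, whatever the initial kernel and templates.*

*Proof.* A *mask* is a word over $\{0,*\}$, and a *filling* replaces its stars by bits. The *$m$-field* of a word is the sequence of classes of its substrings of length $\ell_m$.

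Fix $\ell_1$. For each $i\ge0$ we construct a mask $y_i$, of some length $W$ and with a fraction $2^{-i}$ of zeros, together with layers $1,\dots,m$ of pooling rate at most $3/4$. They will satisfy $\ell_m\le W/100$, and the fillings of $y_i$ will have at most $2^{W/100}$ different $m$-fields. Begin with $y_0=0^{100\ell_1}$ and $m=1$.

Given $y_i$, let $z$ be $y_i$ followed by $W$ stars. The $m$-field of a filling of $zz\cdots z$ is determined by the fields of the copies of $y_i$, their first and last $\ell_m$ letters, and the added bits. This costs at most $1.03W$ bits per period of length $2W$. Add layers in unit steps up to a large side $\ell$. At most $2^{0.6\ell}$ classes at that layer can occur in these fillings.

Now pool over $k=\lfloor2^{3\ell/4}\rfloor$ positions. The new field is determined by the first and last occurrence of each class in each block of $k$ positions. For large $\ell$, this costs at most $2^{0.6\ell+1}\log(k+1)\le k/200$ bits per block. A sufficiently long repetition of $z$ serves as $y_{i+1}$.

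For every $i\ge4$, run the construction with $\ell_1=i$ up to stage $i$. Repeat the resulting mask periodically and shift it uniformly at random, independently for different $i$. Put a zero wherever some mask has one, and independent fair bits elsewhere. This stationary source has entropy rate at least $1-\sum_{i\ge4}2^{-i}=7/8$. Some ergodic component has at least this rate and is supported on sequences that fill a shift of every periodic mask.

For that component and the $i$th architecture, the last field costs at most $0.03W$ bits per period of length $W$, apart from the phase. Adding unit steps up to a large $V$ gives $S(\widehat N_n(f))\le V/20$. □
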